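# Minimax Regret in Nearly Linear Time for Logistic and Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A logistic bandit algorithm is usually called efficient when it is as fast as a linear bandit algorithm, which spends $Kd^2$ operations on a round with $K$ arms in dimension $d$. Reading the arms takes only $Kd$ operations. We show that, up to logarithmic factors, optimal learning costs no more than reading, with no assumption on the distribution or spectrum of the arms. Let $\nu_T$ be the cumulative reward variance of the best arms. For oblivious arm-sets our leading regret term is $\tilde O(\sqrt{d\nu_T\log K})$, which is optimal. For adaptive arm-sets it is $\tilde O((\min\{K,d\}\log K)^{1/4}\sqrt{d\nu_T})$. With linear rewards this is the minimax rate of Jin (2026), who left open whether even polynomial time suffices. We combine a Newton method that records one outer product every $d$ rounds with a correction that removes the bias of adaptive data by replaying it backwards.

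## 1 INTRODUCTION

**Logistic Bandit.** The logistic bandit is the standard model for sequential decisions with binary feedback. Its regret is governed by the reward variance at the best arm (Faury et al., 2020; Abeille et al., 2021). Faury et al. (2022) asked whether the optimal regret is compatible with fast updates. They obtained a leading term $d\sqrt{\nu_T}$ with $\tilde O(Kd^2)$ operations per round.

**Limitations.** Neither quantity is the best one could hope for. The cost is $d$ times that of an agent who knows the parameter and simply scores each arm. The regret is optimal only for exponentially many arms. For fewer arms, the algorithms known to reach the better rates are no faster, even with linear rewards.

**Main Contributions.** We remove both gaps at once.

1. We give a learning procedure that maintains tight confidence sets with $\tilde O(d)$ operations per round.
2. For adaptive arm-sets, we correct its estimate so that much narrower confidence intervals become almost valid. This gives the rate of Jin (2026) in nearly linear time, and in variance-sensitive form.
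3. For oblivious arm-sets, we prove that the procedure is accurate in every fixed direction. This gives the smaller oblivious rate in nearly linear time.

| Algorithm | Arm-sets | Leading regret term | Average cost per round |
|---|---|---|---|
| Faury et al. (2022) | adaptive | $d\sqrt{\nu_T}$ | $Kd^2$ |
| Zhang et al. (2025) | adaptive | $d\sqrt{\nu_T}$ | $Kd^2+d^3$ |
| Jin (2026), linear rewards | adaptive | $(K_d\log K)^{1/4}\sqrt{dT}$ | no polynomial bound |
| Bae and Lee (2026) | oblivious | $\kappa\sqrt{dT\log K}$ | at least $Kd^2$ |
| **Theorem 1** | adaptive | $(K_d\log K)^{1/4}\sqrt{d\nu_T}$ | $Kd$ |
| **Theorem 2** | oblivious | $\sqrt{d\nu_T\log K}$ | $Kd$ |

*Table 1: Guarantees up to logarithmic factors, with $K_d=\min\{K,d\}$ and $\log K\le d$.*

**Organization.** Section 2 gives the setting and earlier work. Section 3 states the results and builds the algorithm for adaptive arm-sets. Section 4 treats oblivious arm-sets. All proofs are in the appendix.

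## 2 PRELIMINARIES

### 2.1 The Learning Problem

**Setting.** At round $t\le T$ the agent receives a list $\mathcal A_t$ of at most $K$ vectors in the unit ball of $\mathbb R^d$, where $K\ge2$. It plays $a_t\in\mathcal A_t$ and observes a reward $r_t$, whose law depends only on $a_t$ and has mean $\mu(a_t^\top\theta_\star)$. A bound $S\ge\max\{1,\|\theta_\star\|\}$ is known.

**Assumption 1.** The link satisfies $0<\dot\mu\le1$, $|\ddot\mu|\le\dot\mu$ and $\mu(S)-\mu(-S)\le2$. The noise $r_t-\mu(a_t^\top\theta_\star)$ lies in $[-1,1]$ and has variance at most $\dot\mu(a_t^\top\theta_\star)$.

This covers Bernoulli rewards with the logistic link. It also covers linear bandits, with $\mu(z)=z$ and $S=1$. There, Gaussian noise reduces to bounded noise by truncation and rescaling, at a logarithmic cost.

The arm-sets are *oblivious* if they are fixed in advance. They are *adaptive* if $\mathcal A_t$ may depend on the whole past, including the agent's earlier random choices. With $a_{\star,t}$ a best arm of $\mathcal A_t$,
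$$\mathrm{Regret}(T)=\sum_{t\le T}\mu(a_{\star,t}^\top\theta_\star)-\mu(a_t^\top\theta_\star).$$

**Reward Sensitivity.** Let
$$\nu_T=\sum_{t\le T}\dot\mu(a_{\star,t}^\top\theta_\star),\qquad \kappa=1/\min_{|z|\le S}\dot\mu(z).$$
For linear rewards, $\nu_T=T$ and $\kappa=1$.

**Additional Notations.** $C$ denotes universal constants. For a failure level $\delta\in(0,1)$, put
$$\iota=\lceil C_0\log(2ST/\delta)\rceil,\qquad \iota_K=\iota+\log K,$$
with $C_0$ a large universal constant. "W.h.p." means with probability $1-\mathrm{poly}(T)e^{-\iota}$, so all such events below hold together with probability $1-\delta$. The notation $\tilde O$ hides powers of $\iota$ and, in running times, a factor $\log K$. Arithmetic operations, square roots, evaluations of $\mu$ and $\dot\mu$, and scalar random draws have unit cost.

Our regret bounds are trivial if $T<d^2$, so we assume $T\ge d^2$. Rounds are grouped in *blocks* of length $d$, the last one padded with idle rounds. We write $t\in k$ when round $t$ lies in block $k$.

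### 2.2 Previous Work, Limitations and Remaining Challenges

**Statistical Optimality.** The rate $d\sqrt{\nu_T}$ is optimal for unrestricted arm-sets (Abeille et al., 2021). Lee et al. (2024) freed it from polynomial factors in $S$. For linear rewards and oblivious lists, the rate is $\sqrt{dT\log K}$ up to logarithms (Auer, 2002; Li et al., 2019). Bae and Lee (2026) extend this to the logistic link without diversity assumptions, but with a factor $\kappa$. For linear rewards and adaptive lists, Jin (2026) proves matching bounds up to logarithms: $K^{1/4}\sqrt{dT}$ for $K\le d$, and $(d\log K)^{1/4}\sqrt{dT}$ for larger lists.

**Computational Cost.** One-pass estimators (Faury et al., 2022; Zhang et al., 2025) update a $d\times d$ matrix in every round. So does the optimal sampler of Gopalan (2026) for a fixed arm-set. Matrix sketching avoids this update, but its regret depends on the spectral tail of the arms (Kuzborskij et al., 2019; He et al., 2026). The stochastic gradient approach of Ding et al. (2021) needs diverse random contexts.

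**Challenges.** The design matrix is too expensive to form, and an adversary can aim its arms at the errors of any approximation. To beat $d\sqrt{\nu_T}$ we must also use intervals narrower than the usual confidence bounds. We borrow the following ideas.

- Newton steps on blocks of $d$ samples, with a Hessian subsampled at rate $1/d$, were analyzed asymptotically for i.i.d. data by Godichon-Baggioni and Werge (2023). Cohen et al. (2016) study online row sampling.
- Our potential argument descends from Hazan et al. (2007). Localizing with a coarse estimator follows Faury et al. (2022).
- Our width estimator adapts that of Cherapanamjeri and Nelson (2020). Ash et al. (2022) also approximate bonuses at random.
- Reverse replay decorrelates samples in system identification (Jain et al., 2021). Deshpande et al. (2018) debias adaptive data with predictable weights.
- Our exploration uses inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020), with reweighted designs as in Zhu et al. (2022).

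## 3 MAIN RESULTS

### 3.1 Statistical and Computational Efficiency

**Theorem 1 (Adaptive Arm-Sets).** *Let $\log K\le d$ and $K_d=\min\{K,d\}$. With probability at least $1-\delta$, Algorithm 2 uses $\tilde O(KdT)$ operations in total and*
$$\mathrm{Regret}(T)\le\tilde O\Big((K_d\log K)^{1/4}\sqrt{d\,\nu_T}+\big(K_d^{1/4}+S^2\kappa\big)d^2\Big).$$

**Theorem 2 (Oblivious Arm-Sets).** *Let $\log K\le d$. With probability at least $1-\delta$, Algorithm 3 uses $\tilde O(KdT)$ operations in total and*
$$\mathrm{Regret}(T)\le C\sqrt{d\,\nu_T\,\iota\,\iota_K}+CS^2\kappa d^2\iota^2 .$$

At $\log K=d$ both leading terms equal $d\sqrt{\nu_T}$ up to logarithms. Proposition 6 gives that rate, in nearly linear time, for all $K$. For linear rewards, both theorems match the minimax rates once $T\ge d^3$.

**Proposition 3 (Lower Bounds).** *Consider the logistic link and oblivious arm-sets.*

1. *An algorithm that reads at most $KdT/32$ coordinates of the arms has expected regret at least $T/(48\sqrt d)$ on some instance, even if it knows $\theta_\star$.*
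2. *Let $K\le2^{d-1}$, $|z_0|\le S/2$ and $\nu=T\dot\mu(z_0)\ge d^2$. Every algorithm has expected regret at least $\sqrt{d\nu\log K}/C$ on some instance with $\nu/e\le\nu_T\le e\nu$.*

**Remark (Scope).** The matching lower bound for Theorem 1 is Jin's, for linear rewards; we do not prove its logistic analogue. We do not claim that the second-order terms are optimal. Algorithm 2 stores past arm-sets and its cost is amortized. Constants and logarithmic factors are large, and we report no experiments.

### 3.2 Efficient Local Learning

We first need confidence widths without matrix-vector products.

**Lemma 4 (Widths).** *Let $V\succ0$ start as a multiple of the identity and grow by rank-one additions. One can maintain $L$ with $L^\top L=V^{-1}$ at cost $\tilde O(d^2)$ per addition, and answer up to $CKT\iota$ adaptive queries $a$ at cost $O(d\iota_K)$ each. W.h.p. every answer $\hat\sigma(a)$ satisfies*
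$$\|a\|_{V^{-1}}\le\hat\sigma(a)\le2\|a\|_{V^{-1}}.$$

Within a round, each width of a given matrix is computed once and reused.

**Procedure 1 (Learner).** A learner is *coarse*, with $c=20S$, or *fine*, with $c=10$. Its radius is $\beta=10c\sqrt{d\iota}$. Its state $(\theta_k,V_k)$ starts at $(0,S^{-2}I)$ and is frozen during block $k$. When it is fed a round $t\in k$, it sets
$$p=a_t^\top\theta_k,\qquad \gamma_t=\min\{1,(\beta\hat\sigma(a_t))^{-2}\}.$$

- A coarse learner projects $p$ on $[-S,S]$ to get $z$, and sets
$$w_t=\gamma_t\dot\mu(z),\qquad g_t=4\gamma_t\big[p-z+3S(\mu(z)-r_t)\big].$$
- A fine learner also receives an interval $[\bar z-\varepsilon,\bar z+\varepsilon]$ with $\varepsilon\le1/4$, chosen before $r_t$ is seen. It projects $p$ on this interval to get $z$, and sets
$$w_t=\gamma_t\dot\mu(\bar z),\qquad g_t=4w_t\Big[p-z+(1+2\varepsilon)\frac{\mu(z)-r_t}{\dot\mu(z)}\Big].$$

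Rounds that are not fed have $\gamma_t=w_t=g_t=0$. At the end of the block, the learner draws one of its $d$ rounds $J$ uniformly and updates
$$\theta_{k+1}=\theta_k-V_k^{-1}\sum_{t\in k}g_ta_t,\qquad V_{k+1}=V_k+N_k,\qquad N_k=d\,w_Ja_Ja_J^\top .$$

A block costs $\tilde O(d^2)$ operations. We call an interval *valid* if it contains $a_t^\top\theta_\star$.

**Proposition 5 (Confidence Set).** *W.h.p., $\|\theta_k-\theta_\star\|_{V_k}\le\beta$ for every $k$ such that all intervals received before block $k$ were valid.*

**Algorithm 1 (FastOFU).** Keep one coarse and one fine learner. Unqualified symbols refer to the fine one. In a round $t\in k$:

1. Play $\bar a_t\in\arg\max_{a\in\mathcal A_t}a^\top\theta_k+3\beta\hat\sigma(a)$.
2. Test whether $\beta\hat\sigma(a_t)\le1/4$, first for the fine learner and then for the coarse one. If a test succeeds, feed the fine learner, with the interval of radius $1/4$ around the successful learner's prediction. Otherwise feed the coarse learner.

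**Proposition 6.** *For every $K$ and adaptive arm-sets, FastOFU uses $\tilde O(KdT)$ operations and $\tilde O(d^2)$ memory besides the current list. With probability at least $1-\delta$, its regret is at most $Cd\iota\sqrt{\nu_T}+CS^2\kappa d^2\iota^2$.*

This already recovers the regret of Faury et al. (2022) while saving a factor $d$ in time.

### 3.3 Exploration Strategy

To improve the regret, we replace the multiplier $\beta\approx\sqrt d$ by a smaller one, $\Gamma$, around a corrected estimate $\tilde\theta_k$ built in Section 3.4. The resulting intervals can fail, and we explore at random to limit the damage. Set
$$\eta=\sqrt{K_d/\log K}\ge1,\qquad \Gamma=C_1\iota^{3/2}\sqrt{\eta\iota_K},\qquad \tau=\frac1{8\beta\sqrt{\eta\iota}},$$
$$\Lambda=111\iota^3K_d,\qquad W=\iota^5\Lambda d/\eta,$$
where $C_1$ is a large universal constant.

**Algorithm 2 (RewindUCB).** Run FastOFU, but change the arm played in *calm* rounds, those with $\hat\sigma(\bar a_t)\le\tau$. In a calm round $t\in k$:

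1. Form the candidates $\mathcal C_t=\{a\in\mathcal A_t: a^\top\theta_k+\beta\hat\sigma(a)\ge\bar a_t^\top\theta_k-\beta\hat\sigma(\bar a_t)\}$.
2. Set $\dot\mu_t=\dot\mu(\bar a_t^\top\theta_k)$ and $\lambda_t=\big(W/\sum_{\text{calm }s\le t}\dot\mu_s\big)^{1/2}$.
3. For $a\in\mathcal C_t$, set
$$U(a)=a^\top\tilde\theta_k+\Gamma\hat\sigma(a),\qquad \mathrm{gap}_t(a)=\max_{\mathcal C_t}U-U(a),\qquad \omega_t(a)=\frac{\lambda_t}{\lambda_t+\mathrm{gap}_t(a)}.$$
4. Compute the design $q_t$ below. Play each $a\in\mathcal C_t$ with probability $q_t(a)\omega_t(a)$. With the remaining probability, play a maximizer of $U$.

**Procedure 2 (Design).** If $K\le d$, take $q_t\equiv1/K$. Otherwise write $\tilde a=\sqrt{\dot\mu_t\omega_t(a)}\,a$, and keep a matrix $H$ that is reset to $e^{-\iota}V_k$ at the start of block $k$. Start from $q_t=0$. For $i=1,2,\dots$, estimate all widths $\|\tilde a\|_{H^{-1}}$ by Lemma 4. If some estimate exceeds $\sqrt i$, take one such candidate, add $\tilde a\tilde a^\top/i$ to $H$, and add $1/(i\iota)$ to $q_t(a)$. Otherwise stop.

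Sharing $H$ across a block spreads the cost of one greedy design over $d$ rounds.

### 3.4 Soft Confidence Bounds

**A Fixed Target.** The error $\theta_\star-\theta_k$ changes with $k$, so we first encode all its values in one vector. Let $j^-$ be the integer $j$ with its lowest nonzero binary digit removed. Let $\mathcal P(k)$ be the set of positive integers among $k,k^-,k^{--},\dots$. Split $v\in\mathbb R^T$ into $T/d$ components $v^{(j)}\in\mathbb R^d$, and define
$$\Psi_kv=V_k^{-1}\sum_{j\in\mathcal P(k)}V_jL_j^\top v^{(j)} .$$
Put $\zeta_0=0$, $\zeta_j=V_j(\theta_\star-\theta_j)$ and $v_\star^{(j)}=L_j(\zeta_j-\zeta_{j^-})$. Telescoping and $V_j\preceq V_k$ give
$$\Psi_kv_\star=\theta_\star-\theta_k,\qquad \Psi_k\Psi_k^\top\preceq\iota V_k^{-1}. \tag{1}$$
We estimate $v_\star$ by a vector $v_k$ and use $\tilde\theta_k=\theta_k+\Psi_kv_k$.

**Samples and Probes.** A calm round $t\in k$ provides a sample
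$$\phi_t=\sqrt{\eta\dot\mu_t}\,\Psi_k^\top a_t,\qquad y_t=\sqrt{\eta\dot\mu_t}\;\frac{r_t-\mu(a_t^\top\theta_k)}{\dot\mu(a_t^\top\theta_k)} .$$
For each $a\in\mathcal C_t$ it also provides a *probe* $x$ with a tolerance:
$$x=\sqrt{\eta\dot\mu_t\omega_t(a)}\,\Psi_k^\top a,\qquad \mathrm{tol}(x)=\sqrt{\eta\dot\mu_t\omega_t(a)}\;\Gamma\hat\sigma(a)/\iota .$$
With sums over calm rounds, define
$$F_k=\sum_{t\in k}\phi_t\phi_t^\top,\qquad A_k=I-F_k,\qquad \mathcal T_k(v)=A_kv+\sum_{t\in k}y_t\phi_t .$$
Thus $\mathcal T_k$ is a least-squares gradient step. For a probe $x$ of block $k$ and $j>k$, put $x^{[j]}=A_{j-1}\cdots A_{k+1}x$, so that $x^{[k+1]}=x$.

**Procedure 3 (Rewind).** Pad the blocks with empty ones up to a power of two, and call $\mathrm{Rewind}$ on all of them with $v=0$.

On a single block $k$, $\mathrm{Rewind}(\{k\},v)$ sets $v_k=v$, plays the block and returns $v$. On a range of blocks $[i,j)$ with midpoint $m$, it does the following.

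1. Compute $v'=\mathrm{Rewind}\big([m,j),\mathrm{Rewind}([i,m),v)\big)$.
2. Replay the second half backwards: $\check v=\mathcal T_m\circ\cdots\circ\mathcal T_{j-1}(v)$.
3. Put $Z(x)=\langle x^{[m]},v-\check v\rangle$. For each calm round $t$ of the first half, take the probe $x_t$ that maximizes $|Z(x)|-\mathrm{tol}(x)$, and set $\psi_t=\mathrm{sign}(Z(x_t))\,(|Z(x_t)|-\mathrm{tol}(x_t))_+$.
4. Compute $v''=v-\frac1{4\Lambda}\sum_t\psi_t(x_t^{[m]}-x_t^{[j]})$.
5. Return $(1-2/\iota)v'+(v''+v)/\iota$.

**Proposition 7 (Soft Confidence Bounds).** *For $t\in k$, let $\chi_t(a)=\big(|a^\top(\tilde\theta_k-\theta_\star)|-\Gamma\hat\sigma(a)\big)_+$. W.h.p.,*
$$\sum_{\text{calm }t}\dot\mu_t\max_{a\in\mathcal C_t}\omega_t(a)\chi_t(a)^2\le CW .$$

**Proof Sketch.** An adversary can correlate an arm with past noise, but not with future noise. Because the replay runs backwards, the coefficient of each reward in $Z(x)$ is known before that reward is drawn. Scalar concentration therefore applies, with no factor $\sqrt d$. A statistic above its tolerance reveals a real error, and step 4 turns it into progress towards $v_\star$. The averaging in step 5, a Krasnoselskii–Mann device, makes this progress also pay for the movement of $v$. Each prediction error is then a sum of logarithmically many controlled terms.

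## 4 OBLIVIOUS ARM-SETS

For oblivious arm-sets no correction is needed. We place the learner inside the layered scheme of Auer (2002).

**Algorithm 3 (FastSup).** Keep learners $\ell=0,\dots,\lceil\log_2T\rceil$, where learner $0$ is coarse and the others are fine. Set $\varepsilon_\ell=2^{-\ell-2}$. Let $\Gamma_0$ be the coarse radius. For $\ell\ge1$, let $\Gamma_\ell=C_2(\sqrt{\iota_K}+\varepsilon_\ell\beta)$, with $\beta$ the fine radius and $C_2$ a large universal constant. In each round, start with $\mathcal C=\mathcal A_t$ and go through $\ell=0,1,\dots$:

1. If some $a\in\mathcal C$ has $\Gamma_\ell\hat\sigma^\ell(a)>\varepsilon_\ell$, play the first such arm, feed learner $\ell$ and end the round. For $\ell\ge1$, use the interval $a^\top\theta^{\ell-1}\pm\varepsilon_{\ell-1}$.
2. Otherwise, remove the arms with $a^\top\theta^\ell<\max_{a'\in\mathcal C}a'^\top\theta^\ell-2\varepsilon_\ell$.

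If no level ends the round, play any remaining arm.

Layering makes each fine learner's design independent of its own rewards. The new difficulty is to show that the subsampled Newton recursion does not amplify noise in any direction. This is Lemma 15.

---

# Supplementary Material

## ORGANIZATION OF THE APPENDIX

Appendix A collects general inequalities. Appendix B analyzes the learner, and Appendix C the correction. Appendix D proves the regret bounds, Appendix E counts operations, and Appendix F proves the lower bounds.

## A PRELIMINARIES

We write $\mathbb E_i$ for the expectation given everything that precedes the $i$-th increment. Each martingale below is stopped as soon as a property needed to bound its next increment fails, such as the correctness of a width or the validity of an interval. On the events we use, this changes nothing.

**Self-Concordance.** Let $\alpha(x,y)=\int_0^1\dot\mu(x+s(y-x))\,ds$. Integrating $|\ddot\mu|\le\dot\mu$ gives
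$$\dot\mu(x)\le e^{|x-y|}\dot\mu(y),\qquad \alpha(x,y)\ge\frac{\max\{\dot\mu(x),\dot\mu(y)\}}{1+|x-y|}. \tag{2}$$

**Martingales.** Let $X_i$ be martingale differences with $|X_i|\le R$. The bound $e^x\le1+x+x^2$ for $|x|\le1$ and Ville's inequality give a form of Freedman's inequality. With probability $1-e^{-y}$, for all $n$,
$$\sum_{i\le n}X_i\le\frac1R\sum_{i\le n}\mathbb E_iX_i^2+Ry. \tag{3}$$
In particular, if $0\le Y_i\le R$, then w.h.p. all partial sums satisfy
$$\sum Y_i\le2\sum\mathbb E_iY_i+R\iota,\qquad \sum\mathbb E_iY_i\le2\sum Y_i+4R\iota. \tag{4}$$
We also use Pinelis (1994, Theorem 3.5). A Hilbert-valued martingale with $n$ increments of norm at most $R$ ever leaves the unit ball with probability at most $2e^{-1/(2nR^2)}$.

**Lemma 8.** *Let $0\preceq X_i\preceq I/2$ and $\|A_i\|\le1$ be adapted $n\times n$ matrices, with $n,i\le T$. Put $Y_0=0$ and*
$$Y_i=A_i(Y_{i-1}+\mathbb E_iX_i-2X_i)A_i^\top.$$
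*Then w.h.p. $Y_i\preceq2\iota I$ for all $i$.*

*Proof.* Lieb's theorem gives $\mathbb E\operatorname{tr}e^{B+X}\le\operatorname{tr}e^{B+\log\mathbb Ee^X}$ for fixed symmetric $B$ (Tropp, 2012). Since $e^{-2X_i}\preceq I-X_i$, we have $\log\mathbb E_ie^{-2X_i}\preceq-\mathbb E_iX_i$. So adding $\mathbb E_iX_i-2X_i$ does not increase $\operatorname{tr}e^Y$ in expectation.

For any contraction $A$, the ordered eigenvalues of $AYA^\top$ are at most those of the positive part of $Y$. Hence $\operatorname{tr}e^{AYA^\top}\le\operatorname{tr}e^Y+n$. Thus $\mathbb E\operatorname{tr}e^{Y_i}\le n(i+1)$, and Markov's inequality concludes. ∎

**Proof of Lemma 4.** Draw once a standard Gaussian matrix $\Omega$ with $C(d+\iota)$ rows and $d$ columns. Maintain $V$, $L$ and $\Omega L$. When $uu^\top$ is added to $V$, replace $L$ by $(I+Luu^\top L^\top)^{-1/2}L$. This is a rank-one change of $L$ and of $\Omega L$.

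A standard Gaussian has modulus below $1/2$ with probability less than $0.39$, and above $1$ with probability less than $0.32$. By the Vapnik–Chervonenkis inequality for slabs, w.h.p. both frequencies among the coordinates of $\Omega x$ are at most $0.44$, simultaneously for all unit $x$.

To answer a query, draw $C\iota_K$ fresh row indices $i$ and return twice the median of $|(\Omega La)_i|$. By Hoeffding's inequality, the median lies in $[\|La\|/2,\|La\|]$ except with probability $e^{-2\iota}/K$. A union bound concludes. ∎

## B CONCENTRATION AND CONFIDENCE SETS

Fix a learner and put $\rho=d/\beta^2=1/(100c^2\iota)$. For $t\in k$, let
$$e_k=\theta_k-\theta_\star,\qquad u_t=a_t^\top e_k,\qquad \sigma_t=\|a_t\|_{V_k^{-1}},\qquad M_k=\sum_{t\in k}w_ta_ta_t^\top .$$
In a fed round, Lemma 4 gives
$$\min\{\sigma_t^2,\beta^{-2}/4\}\le\gamma_t\sigma_t^2\le\beta^{-2},\qquad w_t\le\gamma_t\le1,\qquad \gamma_t\sigma_t\le1/\beta . \tag{5}$$

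**Lemma 9.** *In a fed round, with a valid interval if the learner is fine, $g_t=h_tu_t+\xi_t$. Here $h_t$ is determined before $r_t$, and $\xi_t$ is centered with conditional variance $s_t$. They satisfy*
$$4w_t\le h_t\le c\gamma_t,\qquad|\xi_t|\le c\gamma_t,\qquad s_t\le c^2\gamma_t\min\{h_t,\;w_t+h_tu_t^2\}.$$
*For a fine learner, moreover, $h_t\le4(1+6\varepsilon)w_t$ and $s_t\le100w_t$.*

*Proof.* Let $z_\star=a_t^\top\theta_\star$. The numbers $p-z$ and $z-z_\star$ have the same sign and sum to $u_t$.

For a coarse learner, $h_t/(4\gamma_t)$ is therefore a convex combination of $1$ and $3S\alpha(z,z_\star)$. By (2), both lie between $\max\{\dot\mu(z),\dot\mu(z_\star)\}$ and $3S$. Also $|\xi_t|\le12S\gamma_t$ and $s_t\le144S^2\gamma_t^2\dot\mu(z_\star)$. We always have $\gamma_t\dot\mu(z_\star)\le h_t$, and if $|u_t|\le1$ we also have $\gamma_t\dot\mu(z_\star)\le ew_t$. The claims follow, as $144e\le400$.

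For a fine learner, $h_t/(4w_t)$ is a convex combination of $1$ and $(1+2\varepsilon)\alpha(z,z_\star)/\dot\mu(z)$. The latter lies between $1$ and $(1+2\varepsilon)e^{2\varepsilon}\le1+6\varepsilon$. Finally, $|\xi_t|\le6e^{1/4}\gamma_t$ and $s_t\le36e^{3/4}\gamma_tw_t$. ∎

The next lemma contains Proposition 5.

**Lemma 10.** *W.h.p., for every $k$ such that all intervals before block $k$ were valid, with sums over the blocks before $k$,*
$$\|e_k\|_{V_k}\le\beta,\qquad \sum_tw_t\sigma_t^2\le5d\iota,\qquad \sum_th_tu_t^2\le2\beta^2,\qquad \sum_j\|e_{j+1}\|_{N_j}^2\le3\beta^2 .$$

*Proof.* **Widths.** Each block multiplies $\det V$ by $1+Y_j$, where $Y_j=dw_J\sigma_J^2\le\rho$. Hence $\sum_j Y_j\le2d\log(1+S^2T)\le2d\iota$. The conditional mean of $Y_j$ is $\sum_{t\in j}w_t\sigma_t^2$, so (4) gives the second claim.

**One block.** Put
$$E_j=\|e_j\|_{V_j}^2,\quad D_j=\sum_{t\in j}h_tu_t^2,\quad G_j=\sum_{t\in j}g_ta_t,\quad \Xi_j=\sum_{t\in j}\xi_ta_t .$$
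Since $\sum_{t\in j}h_t\sigma_t^2\le c\rho\le1/100$, Cauchy–Schwarz gives
$$\|G_j\|_{V_j^{-1}}^2\le\frac{D_j}{50}+2\|\Xi_j\|_{V_j^{-1}}^2,\qquad \|e_{j+1}\|_{N_j}^2\le2dw_Ju_J^2+2\rho\|G_j\|_{V_j^{-1}}^2 . \tag{6}$$
Expanding $E_{j+1}=\|e_j-V_j^{-1}G_j\|_{V_j}^2+\|e_{j+1}\|_{N_j}^2$, we obtain
$$E_{j+1}\le E_j-\tfrac{49}{25}D_j+2dw_Ju_J^2-2\sum_{t\in j}\xi_tu_t+4\|\Xi_j\|_{V_j^{-1}}^2 . \tag{7}$$

**Summation.** Stop at the first block with $E_j>\beta^2$, and write $D=\sum_jD_j$. We bound the last three terms of (7), w.h.p. for all partial sums.

- We have $dw_Ju_J^2\le\rho\beta^2=d$. By (4) and $h_t\ge4w_t$, we get $\sum_j2dw_Ju_J^2\le D+2d\iota$.
- We have $|2\xi_tu_t|\le2c$, with conditional variance at most $4c^2h_tu_t^2$. By (3) with $R=16c^2$, we get $-2\sum\xi_tu_t\le D/4+16c^2\iota$.
- The increments of $\Xi_j$ have $V_j^{-1}$-norm at most $c/\beta=1/(10\sqrt{d\iota})$. By Pinelis' inequality, w.h.p. all partial sums within a block have norm at most $1$. The increments of their squared norm then have modulus at most $3|\xi_t|\sigma_t$ and mean $s_t\sigma_t^2$. By (3) with $R=9$, Lemma 9 and (5),
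$$\sum_j\|\Xi_j\|_{V_j^{-1}}^2\le2\sum_ts_t\sigma_t^2+9\iota\le10c^2d\iota+\frac D{50}+9\iota .$$

Since $E_1\le1$, summing (7) gives $E_k+D/2\le95c^2d\iota<\beta^2$. So the process never stops, and the first and third claims hold. The fourth follows from (6) and the same three bounds. ∎

Every fed round has $w_t\ge\gamma_t/(2\kappa)$. By (5) and Lemma 10, each learner therefore satisfies
$$\#\{\text{fed rounds with }\beta\hat\sigma(a_t)>1/4\}\le C\kappa\beta^2d\iota\le CS^2\kappa d^2\iota^2 . \tag{8}$$
In Algorithms 1 and 2, the intervals of block $k$ come from the confidence sets of block $k$. By induction on $k$, w.h.p. they are all valid.

## C SOFT CONFIDENCE BOUNDS

### C.1 Calm Rounds

Write $\Delta_t(a)=(a_{\star,t}-a)^\top\theta_\star$. The confidence set and the definitions of $\bar a_t$ and $\mathcal C_t$ give $a_{\star,t}\in\mathcal C_t$ and, for $a\in\mathcal C_t$,
$$\Delta_t(\bar a_t)\le4\beta\hat\sigma(\bar a_t),\qquad\hat\sigma(a)\le2\hat\sigma(\bar a_t),\qquad\Delta_t(a)\le8\beta\hat\sigma(\bar a_t). \tag{9}$$
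In a calm round, every candidate thus has $\Delta_t(a)\le1$ and $\beta\hat\sigma(a)\le1/(4\sqrt{\eta\iota})$. The round is fed to the fine learner with $\gamma_t=1$.

By (2), the weight $w_t$ and the slopes $\dot\mu(a^\top\theta_k)$ and $\dot\mu(a^\top\theta_\star)$ of all candidates are within constant factors of $\dot\mu_t$. By (1), $\|\phi_t\|^2\le\beta^{-2}\le1/(2d)$ whichever candidate is played. Hence $0\preceq F_k\preceq I$ and $F_k\preceq I-A_k^2$. Telescoping gives, for all $x$, $m$ and $j$,
$$\sum_{k\ge m}\sum_{t\in k}\langle A_{k-1}\cdots A_mx,\phi_t\rangle^2\le\|x\|^2,\qquad \sum_{k<j}P_kF_kP_k^\top\preceq I, \tag{10}$$
where $P_k=A_{j-1}\cdots A_{k+1}$.

By (1) and Taylor's formula,
$$y_t=\langle\phi_t,v_\star\rangle+b_t+\xi'_t,$$
where $|b_t|\le\sqrt{\eta\dot\mu_t}\,u_t^2$ and $\xi'_t$ is centered. Since $\eta u_t^2\le1$, Lemma 10 and the value of $\tau$ give
$$\sum_tb_t^2\le C\beta^2,\qquad\mathbb E_t\xi_t'^2\le C\eta,\qquad\|\phi_t\|\,|\xi'_t|\le C\sqrt\eta/\beta. \tag{11}$$

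### C.2 Three High-Probability Properties

**Lemma 11 (Target).** *W.h.p., $\|v_\star\|^2\le C\iota^2\beta^2$.*

*Proof.* Group the indices $j$ by the value of $j-j^-$. There are at most $\iota$ groups, and within a group the ranges $[j^-,j)$ are disjoint. It suffices to bound $\sum_j\|\zeta_j-\zeta_{j^-}\|_{V_j^{-1}}^2$ by $C\iota\beta^2$ in each group.

The one index with $j^-=0$ contributes $\|e_j\|_{V_j}^2\le\beta^2$. For the others we use
$$\zeta_{k+1}-\zeta_k=-N_ke_{k+1}+\sum_{t\in k}h_tu_ta_t+\sum_{t\in k}\xi_ta_t$$
and treat the three parts separately. Recall that $\sum_i x_ix_i^\top\preceq V$ implies $\|\sum_i c_ix_i\|_{V^{-1}}^2\le\sum_i c_i^2$.

*First part.* Since $\sum_{k<j}N_k\preceq V_j$, it contributes at most $\sum_k\|e_{k+1}\|_{N_k}^2\le3\beta^2$.

*Second part.* Apply Lemma 8 to $X_k=L_kN_kL_k^\top/(2\rho)$ and the contractions $L_{k+1}L_k^{-1}$. This gives $\sum_{k<j}(M_k-2N_k)\preceq4\rho\iota V_j$, hence $\sum_{k<j}M_k\preceq3V_j$. As $h_t\le10w_t$, this part contributes at most $30\sum_t h_tu_t^2\le60\beta^2$.

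*Third part.* Let $z_t$ be the sum of $\xi_sa_s$ over the earlier rounds of the current range. For $t\in k$, put
$$Q_t=2\xi_t\,z_t^\top V_k^{-1}a_t+\xi_t^2\sigma_t^2.$$
Since $V_k^{-1}$ decreases, the running total of the $Q_t$ dominates the contribution of the finished ranges plus $\|z_t\|_{V_k^{-1}}^2$.

Stop when this total exceeds $R_0^2=50\iota\beta^2$. Until then, $|Q_t|\le3R_0|\xi_t|\sigma_t\le30R_0/\beta$. Also $\sum_t s_t\sigma_t^2\le500d\iota\le\beta^2$. Inequality (3) with $R=R_0^2/(4\iota)$ bounds the total by $\beta^2+36\iota\beta^2+R_0^2/4<R_0^2$. So the process never stops. ∎

**Lemma 12 (Noise).** *W.h.p., for every probe $x$ and every range $[m,j)$ of later blocks,*
$$\Big|\sum_{k=m}^{j-1}\sum_{t\in k}\langle x^{[k]},\phi_t\rangle\xi'_t\Big|\le\mathrm{tol}(x).$$

*Proof.* Condition on the history up to the end of the probe's block. The coefficient $\langle x^{[k]},\phi_t\rangle$ is determined before $r_t$, so the terms are martingale differences. By (10) and (11), their total variance is at most $C\eta\|x\|^2$, and each has modulus at most $C\|x\|\sqrt\eta/\beta$.

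Since $\iota_K\le\beta^2$, we may apply (3) with $R=C\|x\|\sqrt{\eta/\iota_K}$ and $y=\iota_K$. All partial sums then have modulus at most $C\|x\|\sqrt{\eta\iota_K}$. By (1), this is at most $\mathrm{tol}(x)/2$ for large $C_1$. A union bound over the at most $KT$ probes concludes. ∎

**Lemma 13 (Design).** *W.h.p., each $q_t$ has mass at most $1$, and Procedure 2 makes fewer than $10d\iota$ additions per block. Moreover, for every $j$ and every choice of one probe $x_t$ per calm round before block $j$,*
$$\sum_tx_t^{[j]}x_t^{[j]\top}\preceq\Lambda I .$$

*Proof.* Let $\Sigma_k=\sum_{t\in k}\mathbb E_t\phi_t\phi_t^\top$, where each expectation is over the draw of the arm. We first show that, for every choice of probes,
$$\sum_{t\in k}x_tx_t^\top\preceq11\iota^2K_d\,\Sigma_k+I/T. \tag{12}$$
Let $B_t=\sum_aq_t(a)\tilde a\tilde a^\top$. The sampling rule gives $\Sigma_k\succeq\eta\Psi_k^\top(\sum_{t\in k}B_t)\Psi_k$, and the probes are the vectors $\sqrt\eta\,\Psi_k^\top\tilde a$. If $K\le d$, then $\tilde a\tilde a^\top\preceq KB_t$, and (12) follows.

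Now let $K>d$. Each addition multiplies $\det H$ by at least $5/4$. As $\|\tilde a\|_{V_k^{-1}}\le1$, after $n$ additions we have $(5/4)^n\le(1+ne^\iota)^d$. This fails at $n=10d\iota$, which bounds the number of additions. The mass of $q_t$ is therefore at most $(1+\log(10d\iota))/\iota\le1$.

If round $t$ stops at step $i_t$, its candidates satisfy $\tilde a\tilde a^\top\preceq i_tH$, where $H=e^{-\iota}V_k+\iota\sum_{t\in k}B_t$ is the final matrix of the block. Moreover $\sum_{t\in k}i_t\le11d\iota$. By (1), $\Psi_k^\top V_k\Psi_k\preceq\iota I$. Since $11d\iota^2\eta e^{-\iota}\le1/T$, we obtain (12).

It remains to transport (12) to block $j$. Using $I=A_k+F_k$ and $\Sigma_k\preceq I$,
$$\Sigma_k\preceq2A_k\Sigma_kA_k+2F_k\Sigma_kF_k\preceq2A_k(\Sigma_k-2F_k)A_k+6F_k .$$
Apply Lemma 8 to $X_t=\phi_t\phi_t^\top$, with the contraction $A_k$ at the end of block $k$ and the identity elsewhere. It gives
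$$\sum_{k<j}P_kA_k(\Sigma_k-2F_k)A_kP_k^\top\preceq2\iota I.$$
With (10), we get $\sum_{k<j}P_k\Sigma_kP_k^\top\preceq(4\iota+6)I\preceq10\iota I$. Since $x_t^{[j]}=P_kx_t$ for $t\in k$, (12) concludes. ∎

### C.3 Proof of Proposition 7

The remaining argument is deterministic.

**Lemma 14.** *If (10) and the conclusions of Lemmas 12 and 13 hold, then*
$$\sum_k\sum_{t\in k}\max_x\big(|\langle x,v_k-v_\star\rangle|-\iota\,\mathrm{tol}(x)\big)_+^2\le C\iota^2\Lambda\Big(\|v_\star\|^2+\sum_tb_t^2\Big),$$
*where $t$ ranges over calm rounds and $x$ over the probes of round $t$.*

*Proof.* For a node $I$ of the recursion, let $v_I$ be its input and $v_I+\delta_I$ its output. Let $B_I=\sum_{t\in I}b_t^2$. The recursion has depth at most $\iota/4$.

**Step 1: the statistic.** Fix $I=[i,j)$ with midpoint $m$, and write $v=v_I$. Unrolling the replay gives
$$\check v-v_\star=A_m\cdots A_{j-1}(v-v_\star)+\sum_{k=m}^{j-1}A_m\cdots A_{k-1}\sum_{t\in k}(b_t+\xi'_t)\phi_t .$$
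Let $\mathbf b_I$ be the part of the last sum that involves the $b_t$. By (10) and Cauchy–Schwarz, $\|\mathbf b_I\|^2\le B_I$.

Take the inner product with $x^{[m]}$, for a probe $x$ of the first half. Lemma 12 gives
$$\big|\langle x^{[m]}-x^{[j]},v-v_\star\rangle-Z(x)-\langle x^{[m]},\mathbf b_I\rangle\big|\le\mathrm{tol}(x). \tag{13}$$

**Step 2: the gradient step.** Let $\psi^I=(\psi_t)_t$ and $g=\sum_t\psi_t(x_t^{[m]}-x_t^{[j]})$. Lemma 13 gives $\|g\|\le2\sqrt\Lambda\|\psi^I\|$. Together with (13), it also gives
$$\langle g,v-v_\star\rangle\ge\|\psi^I\|^2-\|\psi^I\|\sqrt{\Lambda B_I}.$$
Expanding the square and using the AM–GM inequality,
$$\|v''-v_\star\|^2\le\|v-v_\star\|^2-\frac{\|\psi^I\|^2}{8\Lambda}+\frac{B_I}2. \tag{14}$$

**Step 3: total progress.** Define
$$\Pi_I=\|v_I-v_\star\|^2-\|v_I+\delta_I-v_\star\|^2+B_I ,$$
which is nonnegative at the leaves. If $I$ has halves $I_0$ and $I_1$, then
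$$\|v'-v_\star\|^2=\|v-v_\star\|^2-\Pi_{I_0}-\Pi_{I_1}+B_I.$$
The output is a weighted mean of $v'$, $v''$ and $v$. Its squared distance to $v_\star$ equals the weighted mean of their squared distances, minus their variance. The point $v$ alone contributes $\|\delta_I\|^2/\iota$ to this variance. With (14),
$$\Pi_I\ge\Big(1-\frac2\iota\Big)(\Pi_{I_0}+\Pi_{I_1})+\frac1\iota\Big(\frac{\|\psi^I\|^2}{8\Lambda}+\|\delta_I\|^2\Big).$$
Unrolling from the root, and using $(1-2/\iota)^{\iota/4}\ge1/2$,
$$\sum_I\Big(\frac{\|\psi^I\|^2}{8\Lambda}+\|\delta_I\|^2\Big)\le2\iota\Big(\|v_\star\|^2+\sum_tb_t^2\Big). \tag{15}$$

**Step 4: from a leaf to the root.** Fix a probe $x$ of a round $t\in k$. For a node $I=[i,j)$ containing $k$, let $\mathcal E_I=\langle x^{[j]},v_I-v_\star\rangle$. At the leaf this is $\langle x,v_k-v_\star\rangle$. At the root it is $-\langle x^{[j]},v_\star\rangle$.

- If $k\in I_0$, then $I_0$ and $I$ have the same input. By (13) and the choice of $\psi_t^I$,
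$$|\mathcal E_{I_0}-\mathcal E_I|\le2\,\mathrm{tol}(x)+|\psi_t^I|+|\langle x^{[m]},\mathbf b_I\rangle| .$$
- If $k\in I_1$, then $I_1$ and $I$ have the same endpoint, so $\mathcal E_{I_1}-\mathcal E_I=\langle x^{[j]},\delta_{I_0}\rangle$.

Along the path, the tolerances add up to at most $\iota\,\mathrm{tol}(x)$, and there are at most $\iota$ other terms. Take the maximizing probe in each round, apply Cauchy–Schwarz along the path, and sum over rounds with Lemma 13. The left side of the lemma is then at most
$$\iota\Big[\Lambda\|v_\star\|^2+\sum_I\big(\|\psi^I\|^2+\Lambda B_I+\Lambda\|\delta_I\|^2\big)\Big].$$
We conclude with (15) and $\sum_IB_I\le\iota\sum_tb_t^2$. ∎

By (1), the left side of Lemma 14 equals $\eta\sum_t\dot\mu_t\max_a\omega_t(a)\chi_t(a)^2$. By Lemma 11 and (11), the right side is at most $C\iota^4\Lambda\beta^2\le C\eta W$. This proves Proposition 7. ∎

## D REGRET BOUNDS

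Every round has regret at most $2$. By (2), a round with $\Delta_t(a_t)\le1$ has regret at most $e\,\dot\mu(a_{\star,t}^\top\theta_\star)\Delta_t(a_t)$.

### D.1 Proof of Proposition 6

Suppose the fine learner has $\beta\hat\sigma(a_t)>1/4$. Then the same inequality holds for whichever learner is fed, so (8) bounds the number of such rounds.

In every other round, $\gamma_t=1$, and (9) gives $\Delta_t(a_t)\le\min\{1,8\beta\sigma_t\}$. Moreover $w_t$ is within a constant factor of $\dot\mu(a_{\star,t}^\top\theta_\star)$. By Cauchy–Schwarz and Lemma 10, these rounds cost at most
$$C\beta\sum_tw_t\sigma_t\le C\beta\sqrt{\nu_T\,d\iota}\le Cd\iota\sqrt{\nu_T}.\qquad∎$$

### D.2 Proof of Theorem 1

**Rounds that are not calm.** Those with $\beta\hat\sigma(a_t)>1/4$ cost $CS^2\kappa d^2\iota^2$, as above. The others have $\sigma_t\ge\tau/2$, so they cost at most
$$C\beta\sum_tw_t\sigma_t\le\frac{C\beta}\tau\sum_tw_t\sigma_t^2=\tilde O(\sqrt\eta\,d^2)=\tilde O(K_d^{1/4}d^2).$$

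**Calm rounds.** The definitions of $U$ and $\chi_t$ give
$$\Delta_t(a_t)\le\mathrm{gap}_t(a_t)-\mathrm{gap}_t(a_{\star,t})+\chi_t(a_{\star,t})+\chi_t(a_t)+2\Gamma\hat\sigma(a_t).$$
Let $W_t=\max_a\omega_t(a)\chi_t(a)^2$. By the AM–GM inequality, every candidate satisfies
$$\chi_t(a)\le\frac{\lambda_t}{\omega_t(a)}+\frac{W_t}{4\lambda_t}=\lambda_t+\mathrm{gap}_t(a)+\frac{W_t}{4\lambda_t}.$$
Since also $\Delta_t(a_t)\le1$,
$$\Delta_t(a_t)\le2\min\{1,\mathrm{gap}_t(a_t)\}+2\lambda_t+\frac{W_t}{2\lambda_t}+4\Gamma\sigma_t .$$
Multiply by $\dot\mu_t$ and sum, using $\sum_t\dot\mu_t\le C\nu_T$.

- The definition of $\lambda_t$ gives $\sum_t\dot\mu_t\lambda_t\le C\sqrt{W\nu_T}$.
- The sampling rule gives $\mathbb E_t\,\mathrm{gap}_t(a_t)\le\lambda_t$. By (4), the first term contributes at most $C\sqrt{W\nu_T}+C\iota$.
- Since $1/\lambda_t\le C\sqrt{\nu_T/W}$, Proposition 7 gives $\sum_t\dot\mu_tW_t/\lambda_t\le C\sqrt{W\nu_T}$.
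- Lemma 10 gives $\Gamma\sum_t\dot\mu_t\sigma_t\le C\Gamma\sqrt{d\iota\nu_T}$.

Calm rounds thus cost
$$\tilde O\Big(1+\big(\sqrt{K_d/\eta}+\sqrt{\eta\log K}\big)\sqrt{d\nu_T}\Big).$$
With $\eta=\sqrt{K_d/\log K}$, both square roots in the inner parentheses equal $(K_d\log K)^{1/4}$. ∎

### D.3 Proof of Theorem 2

For a fine learner and $j\le k$, let
$$\Phi_{k,j}=(I-4V_{k-1}^{-1}M_{k-1})\cdots(I-4V_j^{-1}M_j),\qquad\Phi_{k,k}=I .$$

**Lemma 15 (Stability).** *W.h.p., for all $j\le k$,*
$$\Sigma_{k,j}:=\Phi_{k,j}V_j^{-1}\Phi_{k,j}^\top+\sum_{i=j}^{k-1}\Phi_{k,i+1}V_i^{-1}M_iV_i^{-1}\Phi_{k,i+1}^\top\preceq3V_k^{-1}.$$

*Proof.* Fix $j$ and let $Q_k=V_k^{1/2}\Sigma_{k,j}V_k^{1/2}$, so that $Q_j=I$. Condition on everything before the draw of $J$ in block $k$. Put
$$M=V_k^{-1/2}M_kV_k^{-1/2},\qquad N=V_k^{-1/2}N_kV_k^{-1/2}.$$
Both have trace at most $\rho$, and $\mathbb EN=M$. Define
$$A=(I-4M)^{1/2},\qquad R=AQ_kA+4M,\qquad H=A(I+N)A .$$
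Then $V_k^{1/2}\Sigma_{k+1,j}V_k^{1/2}=A^2Q_kA^2+M\preceq ARA$. The Lieb–Thirring inequality states that $\operatorname{tr}(HR)^\iota\le\operatorname{tr}(H^\iota R^\iota)$ for $H,R\succeq0$. Hence
$$\operatorname{tr}Q_{k+1}^\iota\le\operatorname{tr}\big((I+N)ARA\big)^\iota=\operatorname{tr}(HR)^\iota\le\operatorname{tr}(H^\iota R^\iota).$$

Write $H=I+X$ with $X=ANA-4M$. Then $\iota\|X\|\le1$, $\mathbb EX\preceq-3M$ and $\mathbb EX^2\preceq34\rho M$. Since $\rho\iota\le1/100$,
$$\mathbb EH^\iota\preceq I+\iota\,\mathbb EX+\iota^2\,\mathbb EX^2\preceq I .$$

The matrix $R=AQ_kA+I-A^2$ does not depend on $J$. For a unit vector $x$, the number $x^\top Rx$ is an average of $1$ and the eigenvalues of $Q_k$. Jensen's inequality gives $(x^\top Rx)^\iota\le x^\top AQ_k^\iota Ax+4x^\top Mx$. Summing over an eigenbasis of $R$ yields $\operatorname{tr}R^\iota\le\operatorname{tr}Q_k^\iota+1$.

Therefore $\mathbb E\operatorname{tr}Q_k^\iota\le d+T$. Markov's inequality and a union bound conclude. ∎

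**Validity of the levels.** We claim that w.h.p., for every level $\ell$, round $t\in k$ and arm $a\in\mathcal A_t$,
$$|a^\top(\theta_k^\ell-\theta_\star)|\le\Gamma_\ell\|a\|_{(V_k^\ell)^{-1}}. \tag{16}$$
For $\ell=0$ this is Proposition 5. Suppose it holds at level $\ell-1$, so that learner $\ell$ receives only valid intervals.

Draw all the algorithm's randomness in advance, separately for each round, level and arm. Also draw an independent table of rewards for each round and level. Let $\mathcal G$ be generated by the algorithm's randomness and the tables of the levels below $\ell$.

The arm-sets are fixed, and step 1 of level $\ell$ does not use $\theta^\ell$. Hence the rounds fed to learner $\ell$, their arms, intervals and weights, and the matrices $V_k$ are all $\mathcal G$-measurable. Given $\mathcal G$, the $\xi_t$ remain martingale differences.

Put $b_t=(h_t-4w_t)u_t$ and, for $t\in j<k$, put $c_t=\Phi_{k,j+1}V_j^{-1}a_t$. Unrolling the update gives
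$$e_k=\Phi_{k,1}e_1-\sum_t(b_t+\xi_t)c_t .$$
Normalize $\|a\|_{V_k^{-1}}=1$. Lemma 15 gives
$$\|\Phi_{k,1}^\top a\|_{V_1^{-1}}^2+\sum_tw_t(a^\top c_t)^2\le3.$$
Lemmas 9 and 10 give $\sum_tb_t^2/w_t\le C\varepsilon_\ell^2\beta^2$. By Cauchy–Schwarz, $e_1$ and the $b_t$ contribute at most $C(1+\varepsilon_\ell\beta)$ to $|a^\top e_k|$.

The martingale $\sum_t\xi_ta^\top c_t$ has total variance at most $300$. Lemma 15 for $\Sigma_{k,j+1}$, with $V_{j+1}\preceq(1+\rho)V_j$, gives $|a^\top c_t|\le2\sigma_t$. So the increments are at most $20/\beta$. Apply (3) given $\mathcal G$, with $R=20/\sqrt{\iota_K}$ and $y=\iota_K$. The martingale has modulus at most $35\sqrt{\iota_K}$. A union bound over arms, rounds and levels proves (16).

**Regret.** By (16), the best arm is never removed, and an arm that reaches level $\ell\ge1$ has $\Delta_t(a)\le8\varepsilon_\ell\le1$. Rounds that pass all levels cost at most $1$ in total. Rounds of level $0$ are counted by (8).

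Let $\nu^\ell$ be the part of $\nu_T$ coming from the rounds of level $\ell\ge1$. These rounds have $\sigma_t\ge\varepsilon_\ell/(2\Gamma_\ell)$. By (5) and Lemma 10,
$$\nu^\ell\le Cd\iota\big(\iota_K/\varepsilon_\ell^2+\beta^2\big).$$
Splitting the levels at any $\varepsilon>0$, their regret is at most
$$C\sum_\ell\varepsilon_\ell\nu^\ell\le C\big(\varepsilon\nu_T+d\iota\iota_K/\varepsilon+d\iota\beta^2\big).$$
Optimizing $\varepsilon$ concludes. ∎

## E COMPUTATIONAL COSTS

**Algorithms 1 and 3.** They run $O(\iota)$ learners. Each learner stores $\tilde O(d^2)$ numbers, spends $\tilde O(d^2)$ operations per block on updates, and answers at most $K$ queries per round. The total is $\tilde O(KdT)$.

**Procedure 2.** Only the case $K>d$ needs attention. Resetting $H$ copies and rescales the learner's matrices. By Lemma 13, a block has $\tilde O(d)$ scans of cost $\tilde O(Kd)$ and $\tilde O(d)$ additions of cost $\tilde O(d^2)$. This is $\tilde O(Kd)$ per round on average.

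**Procedure 3.** Store the arms and the matrices $V_j$ and $L_j$. Samples and probes are never formed explicitly. Applying $\Psi_k$, $\Psi_k^\top$, $A_k$ or $\mathcal T_k$ to a vector costs $\tilde O(d^2)$ and involves only the components in $\mathcal P(k)$. A node therefore works in place, saving only the components that its blocks touch. It makes three passes.

1. A backward pass over the second half gives $\check v$.
2. A backward pass over the first half gives $f_k=A_{k+1}\cdots A_{m-1}(v-\check v)$. Once $\Psi_kf_k$ is known, each statistic $Z(x)=\sqrt\eta\,\tilde a^\top\Psi_kf_k$ of block $k$ costs $O(d)$.
3. A forward pass $f\leftarrow A_kf+\sum_{t\in k}\psi_tx_t$ over the first half gives $\sum_t\psi_tx_t^{[m]}$, with one application of $\Psi_k^\top$ for each block's sum. Applying $A_m,\dots,A_{j-1}$ then gives $\sum_t\psi_tx_t^{[j]}$.

A node costs $\tilde O(Kd^2)$ per block, and each block lies in at most $\iota$ nodes. The total is $\tilde O(KdT)$. ∎

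## F LOWER BOUNDS

**Proof of Proposition 3(1).** Take $\theta_\star=\mathbf 1/\sqrt d$. In each round, independently, set one uniformly random entry of the $K\times d$ array of arms to $1$ and all others to $0$.

Fix the past and the algorithm's randomness, and consider its behavior on the all-zero array. To play the best arm with at most $Kd/4$ reads, it needs the special entry to lie among its first $Kd/4$ reads or in its default row. This has probability at most $1/4+1/K\le3/4$.

At most $T/8$ rounds use more reads. So the expected number of mistakes is at least $T/8$. Each costs $\mu(1/\sqrt d)-\mu(0)\ge1/(6\sqrt d)$. ∎

**Proof of Proposition 3(2).** We use the standard hypercube construction. Let $k=\lfloor\log_2K\rfloor$ and $n=\lfloor(d-1)/k\rfloor$. Reserve the first coordinate and form $n$ disjoint groups of $k$ others.

The rounds cycle through the groups. A round offers the arms $(1/\sqrt2,\,x/\sqrt{2k})$, with $x\in\{\pm1\}^k$ placed on the current group. Take
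$$\theta_\star=(\sqrt2z_0,\,\sqrt{2k}\,\Delta s),\qquad \Delta=c_0\sqrt{n/\nu},$$
with $s$ uniform on $\{\pm1\}^{kn}$ and $c_0$ a small constant.

Since $\nu\ge d^2$, we have $\|\theta_\star\|\le S$, and all logits lie within $1$ of $z_0$. All slopes are thus within a factor $e$ of $\dot\mu(z_0)$.

Flipping one sign of $s$ changes the law of the observations by a Kullback–Leibler divergence of at most $C(\nu/n)\Delta^2=Cc_0^2$. By Pinsker's inequality, each of the $k$ signs played in a round is wrong with probability at least $1/4$. Each wrong sign costs at least $2\Delta\dot\mu(z_0)/e$. The average regret is therefore at least $k\nu\Delta/(2e)\ge\sqrt{d\nu\log K}/C$. ∎
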